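# The Cost of Not Knowing the Covariance Matrix: Exact Multistage Confidence Regions for High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many observations are needed to estimate a $p$-variate normal mean to a prescribed accuracy, in a prescribed norm, when nothing is known about the covariance matrix. Let $C$ be the optimal fixed sample size when the matrix is known. We give (1) *a four-stage procedure with at least the nominal coverage for every norm, dimension and covariance matrix*. We show that (2) *for Euclidean balls its expected sample size exceeds $C$ by at most a constant depending only on the confidence level*, which makes Simons' theorem dimension-free. We find (3) *an excess of order $\min\{\log p,\sqrt C\}$ for $p$ simultaneous intervals, and $\min\{\sqrt{p\log p},\sqrt C\}$ for the worst norm*. We prove that (4) *no sequential procedure improves these worst-case orders* and that (5) *no three-stage procedure has bounded excess*. Finally, we treat (6) *several populations, variable selection and non-Gaussian data*.

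**Keywords:** Exact consistency; Fixed-size confidence region; HDLSS; Minimax lower bound; Sample size determination; Second-order efficiency; Simultaneous confidence intervals.

**Subject Classifications:** 62L12, 62H12; 60E15.

## 1. INTRODUCTION

In a high-dimensional experiment, the number of observations needed for a given accuracy depends on a covariance matrix that the experiment is too small to estimate. It is therefore not obvious that accuracy can be promised without structural assumptions or heavy oversampling. We show that it can, and we determine the price.

Suppose that $\mathbf x_1,\mathbf x_2,\ldots$ are i.i.d. $N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, with $\boldsymbol\mu$ and $\boldsymbol\Sigma>\mathbf O$ unknown. Fix a norm $\|\cdot\|$ on $R^p$, a radius $d>0$ and $\alpha\in(0,1/2)$. A *procedure* consists of a finite, possibly randomized, stopping time $N$ and an estimator $\hat{\boldsymbol\mu}$ based on the first $N$ observations. We call it *exact* if
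$$P(\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|\le d)\ge1-\alpha\quad\text{for all }\boldsymbol\mu,\boldsymbol\Sigma. \tag{1.1}$$
The Euclidean norm gives a ball of fixed radius. The maximum norm gives $p$ simultaneous intervals of fixed width.

For $\mathbf y\sim N_p(\mathbf 0,\boldsymbol\Sigma)$, put
$$F(x)=P(\|\mathbf y\|^2\le d^2x),\qquad C=C(\boldsymbol\Sigma)=F^{-1}(1-\alpha). \tag{1.2}$$
The sample mean $\bar{\mathbf x}_n$ has coverage $F(n)$. Up to rounding, $C$ is the least fixed sample size that suffices when $\boldsymbol\Sigma$ is known. The *cost* of a procedure is
$$r(\boldsymbol\Sigma)=\sup_{\boldsymbol\mu}E(N)-C(\boldsymbol\Sigma).$$

For $p=1$ the theory is classical. Stein (1945) achieved (1.1) in two stages. Chow and Robbins (1965) and Hall (1981) obtained asymptotic efficiency by purely sequential and three-stage sampling. Simons (1968) proved that exactness is compatible with a cost bounded uniformly in the variance and in $d$.

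For $p>1$, the standard procedures for balls rest on the largest eigenvalue; see Healy (1956), Srivastava (1967) and Aoshima and Takada (2004). Their target, $\lambda_{\max}(\boldsymbol\Sigma)\chi^2_p(\alpha)/d^2$, can exceed $C$ by a factor of order $p$. Yata (2010) reduced this oversampling by an approximation for large $p$.

Aoshima and Yata (2011) brought the subject into the high-dimension, low-sample-size (HDLSS) setting. Among other problems, they treated a region between two spheres and a variable selection rule. Their guarantees are limits as $p\to\infty$. Their efficiency results require eigenvalue conditions and a known lower bound of the correct order for $\mathrm{tr}(\boldsymbol\Sigma^2)$.

More recently, Chang and Steland (2019) gave asymptotic fixed-width intervals for a projection of a high-dimensional mean. For a fixed sample size, nonasymptotic regions of random size were given by Arlot et al. (2010) and Ramdas and Martinez-Taboada (2026). We know of no earlier exact procedure for which $E(N)/C\to1$ uniformly in $p$ and $\boldsymbol\Sigma$ as $C\to\infty$, even for the Euclidean or the maximum norm.

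The purpose of this paper is to give one such procedure for all norms and to find the sharp order of its cost. *No condition is imposed on $\boldsymbol\Sigma$, and none links $p$ to the sample size.* The answer depends on the shape of the region: the cost is bounded for balls, but not for simultaneous intervals.

Exactness comes from two old ideas. One is the independence of the sample mean and the Helmert residuals, used in sequential estimation by Robbins (1959). The other is the distribution-free coverage of order statistics (Wilks, 1941), which also underlies conformal prediction (Vovk et al., 2005). Efficiency comes from the inequalities of Ehrhard (1983) and Latała and Oleszkiewicz (1999), together with second-derivative bounds for $F$ that we prove below. The bound for polytopes starts from the sum over facets familiar from work on Gaussian perimeter (Nazarov, 2003). The lower bounds use the diffuse-prior device of Wolfowitz (1950).

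In Section 2, we construct the procedures. In Section 3, we give matching lower bounds. In Section 4, we consider several populations and variable selection. In Section 5, we consider non-Gaussian data. Proofs are in the Appendix.

Throughout, $|\cdot|$ is the Euclidean norm. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $G_\nu$ for the distribution function of $\chi^2_\nu$, and $G=G_1$. Unless stated otherwise, $c,c',c_0,\ldots$ are positive constants *depending only on $\alpha$*, and $c,c'$ may change from line to line. The symbol $\asymp$ denotes equality up to such factors.

## 2. CONFIDENCE REGION IN AN ARBITRARY NORM

### 2.1. SAMPLE SIZE DETERMINATION IN TWO STAGES

Define the residuals and their scores by
$$\mathbf y_l=\frac{\mathbf x_1+\cdots+\mathbf x_l-l\,\mathbf x_{l+1}}{\sqrt{l(l+1)}},\qquad R_l=\frac{\|\mathbf y_l\|^2}{d^2},\qquad l\ge1. \tag{2.1}$$
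The $\mathbf y_l$ are i.i.d. $N_p(\mathbf 0,\boldsymbol\Sigma)$, so the scores are i.i.d. with distribution function $F$.

Let $m_0=\lceil1/\alpha\rceil$. For $m\ge m_0$, put $j(m)=\lceil(1-\alpha)(m+1)\rceil$, so that $2\le j(m)\le m$. The *block quantile* of $m$ scores is the $j(m)$-th smallest of them. Consider the following two steps.

1. Take $m+1$ observations. Let $T$ be the block quantile of their $m$ scores.
2. Bring the sample size to $N=\max\{m+1,\lceil T\rceil\}$, and put $\hat{\boldsymbol\mu}=\bar{\mathbf x}_N$.

**Theorem 2.1.** *For every norm and every $m\ge m_0$, this procedure is exact and $E(T)\le C(1+c/\sqrt m)$. Moreover, for $x\ge1$,*
$$P(T>xC)\le P\{\mathrm{Bin}(m,\,1-G(xz_{\alpha/2}^2))>m-j(m)\}, \tag{2.2}$$
*with equality when $p=1$.*

**Remark 2.1.** By (2.2), the chance of oversampling by a given factor is greatest in dimension one. For example, take $\alpha=0.05$ and 200 pilot observations. Then $P(T>1.5C)<0.003$ for every norm, every $p$ and every $\boldsymbol\Sigma$.

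### 2.2. FOUR-STAGE PROCEDURE FOR CONFIDENCE REGION

A block of size comparable to $C$ is desirable, but $C$ is unknown. We use two preliminary stages to find its order.

1. Take $m_0+1$ observations. Let $T_1$ be the block quantile of their scores.
2. Take $m_2=m_0+\lceil\sqrt{T_1}\rceil$ more. Let $T_2$ be the block quantile of the $m_2$ new scores.
3. Take $m_3=m_0+\lceil T_2/2\rceil$ more. Let $T_3$ be the block quantile of the $m_3$ new scores.
4. Bring the total sample size to
$$N=\max\{1+m_0+m_2+m_3,\ \lceil T_3\rceil\}, \tag{2.3}$$
and put $\hat{\boldsymbol\mu}=\bar{\mathbf x}_N$.

The procedure only evaluates norms and sorts them. It never forms a $p\times p$ matrix. Our main result is the following.

**Theorem 2.2.** *The procedure (2.3) has the following properties for all $p$, $d$, $\boldsymbol\mu$ and $\boldsymbol\Sigma$.*

*(i) It is exact for every norm.*

*(ii) It satisfies*
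$$E(N)\le C+c+c\min\{\kappa,\sqrt C\}, \tag{2.4}$$
*where one may take*

- *(a) $\kappa=1$ if the norm comes from an inner product;*
- *(b) $\kappa=\log(2M)$ if $\|\mathbf x\|=\max_{i\le M}|\mathbf a_i^T\mathbf x|$ for some $\mathbf a_1,\ldots,\mathbf a_M$;*
- *(c) $\kappa=\sqrt{p\log(2p)}$ for any norm.*

*(iii) For any norm and $0<\alpha_1<\alpha_2<1/2$, the integral $\int_{\alpha_1}^{\alpha_2}(E(N)-C)_+\,d\alpha$ is bounded by a constant depending only on $\alpha_1$ and $\alpha_2$.*

**Remark 2.2.** In case (a), ignorance of all $p(p+1)/2$ covariance parameters costs a bounded number of observations. Case (b) covers simultaneous intervals for any $M$ linear functions of the mean. Part (iii) says that, for a given norm and a given $\boldsymbol\Sigma$, the cost can be large only on a small set of confidence levels.

**Remark 2.3.** Suppose that the order of $C$ is known, as assumed by Mukhopadhyay and Duggan (1997) and Aoshima and Yata (2011). If $aC\le m\le C/2$ for a constant $a>0$, the two-stage procedure already satisfies (2.4), with $c$ depending also on $a$. This follows from $N\le T+1+(m-T)_+$ and Lemmas A.1 and A.2.

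## 3. LOWER BOUNDS FOR ARBITRARY PROCEDURES

### 3.1. THE ORDER OF THE COST

We now allow any stopping time and any estimator. By the *cylinder norm* we mean $\max\{|x_1|,(x_2^2+\cdots+x_p^2)^{1/2}\}$.

**Theorem 3.1.** *Let $n$ exceed a constant depending only on $\alpha$. For every exact procedure there is a $\boldsymbol\Sigma$ with $n/2\le C(\boldsymbol\Sigma)\le n$ and*
$$r(\boldsymbol\Sigma)\ge c\min\{\kappa,\sqrt n\}.$$
*Here $\kappa=1$ for any norm, $\kappa=\log(2p)$ for the maximum norm, and $\kappa=\sqrt{p\log(2p)}$ for the cylinder norm.*

Let $r_n^*$ be the infimum, over all exact procedures, of $\sup\{r(\boldsymbol\Sigma):C(\boldsymbol\Sigma)\le n\}$. Theorems 2.2 and 3.1 give the following.

**Corollary 3.1.** *For all $p$ and all $n$ as in Theorem 3.1, the order of $r_n^*$ is that given in Table 1. The procedure (2.3) attains every entry.*

**Table 1.** The minimax cost of not knowing $\boldsymbol\Sigma$.

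| Region | Order of $r_n^*$ |
|---|---|
| Euclidean ball | $1$ |
| $p$ simultaneous intervals | $\min\{\log(2p),\sqrt n\}$ |
| Ball of the worst norm on $R^p$ | $\min\{\sqrt{p\log(2p)},\sqrt n\}$ |

**Remark 3.1.** Thus no exact procedure for simultaneous intervals is second-order efficient uniformly in the dimension. The proof uses only two diagonal covariance matrices, which differ in a single entry.

**Remark 3.2.** As in Simons (1968), the benchmark is the best *fixed* sample size. When $F$ is close to a step function, a randomized rule that knows $\boldsymbol\Sigma$ can have $E(N)<C$ by taking no observations with probability near $\alpha$. Theorem 3.1 covers randomized rules as well.

### 3.2. THE NUMBER OF STAGES

In a three-stage procedure, the first stage has a fixed size $m\ge1$. The size of each later stage is determined by the preceding observations and by independent randomization.

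**Theorem 3.2.** *For any norm, any exact three-stage procedure and all $n$ exceeding a constant depending only on $\alpha$,*
$$\sup_{C(\boldsymbol\Sigma)\le n}r(\boldsymbol\Sigma)\ge\frac{c\log n}{m}-2.$$

Hence, for Euclidean balls in any dimension, *four stages are necessary and sufficient for a cost bounded uniformly in $\boldsymbol\Sigma$*.

**Remark 3.3.** This does not conflict with the three-stage theory of Hall (1981). There the variance is fixed and the pilot size grows as $d\to0$.

## 4. SEVERAL POPULATIONS WITH UNEQUAL COVARIANCE MATRICES

### 4.1. OPTIMAL ALLOCATION

Consider independent populations $\pi_i:N_p(\boldsymbol\mu_i,\boldsymbol\Sigma_i)$, $i=1,\ldots,k$. We estimate $\boldsymbol\mu=\sum_ib_i\boldsymbol\mu_i$, where the $b_i$ are known and nonzero. For equal sample sizes, Section 2 applies directly to the vectors $\sum_ib_i\mathbf x_{il}$. We now also learn the allocation.

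For positive weights $\mathbf w$ summing to one, let
$$\boldsymbol\Sigma_{\mathbf w}=\sum_ib_i^2\boldsymbol\Sigma_i/w_i,\qquad C(\mathbf w)=C(\boldsymbol\Sigma_{\mathbf w}),\qquad C_*=\inf_{\mathbf w}C(\mathbf w).$$
Up to rounding, $C_*$ is the least total fixed sample size when all the $\boldsymbol\Sigma_i$ are known. Form residuals $\mathbf y_{il}$ in each population by (2.1), and put
$$R_l(\mathbf w)=\Big\|\sum_ib_i\mathbf y_{il}/\sqrt{w_i}\Big\|^2\Big/d^2.$$
We proceed in three steps.

1. Take $m_0+1$ observations from each $\pi_i$. Let $T_1$ be the block quantile for equal weights, and put $m=m_0+2k+\lceil T_1^{2/3}\rceil$.
2. Take $2m$ more from each $\pi_i$. Among weights for which every $mw_i$ is a positive integer, let $\hat{\mathbf w}$ minimize the block quantile of the first $m$ new scores. Let $T$ be the block quantile of the last $m$ scores $R_l(\hat{\mathbf w})$.
3. Bring the $i$-th sample size to $N_i=\max\{1+m_0+2m,\lceil\hat w_iT\rceil\}$, and put $\hat{\boldsymbol\mu}=\sum_ib_i\bar{\mathbf x}_{iN_i}$.

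**Theorem 4.1.** *For every norm, this procedure has coverage at least $1-\alpha$ at all parameter values. Moreover,*
$$E\Big(\sum_iN_i\Big)\le C_*+c+c\,C_*^{2/3}\sqrt{\log(2+C_*)},$$
*where $c$ depends only on $\alpha$ and $k$.*

This gives first-order efficiency uniformly in the norm, the dimension and the covariance matrices. We do not claim that the exponent $2/3$ is sharp.

### 4.2. VARIABLE SELECTION

Let $k=2$, $\mathbf D=\{j:\mu_{1j}\ne\mu_{2j}\}$ and $\delta>0$. Apply (2.3) to the differences $\mathbf x_{1l}-\mathbf x_{2l}$, with the maximum norm and $d=\sqrt\delta/2$. Select $\hat{\mathbf D}=\{j:|\hat\mu_j|>d\}$. This is the threshold in Remark 5.2 of Aoshima and Yata (2011).

**Corollary 4.1.** *For all $p$, $\boldsymbol\Sigma_1$ and $\boldsymbol\Sigma_2$, with probability at least $1-\alpha$,*
$$\{j:|\mu_{1j}-\mu_{2j}|^2\ge\delta\}\subseteq\hat{\mathbf D}\subseteq\mathbf D.$$
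*The expected number of pairs is at most $C+c+c\min\{\log(2p),\sqrt C\}$, where $C=C(\boldsymbol\Sigma_1+\boldsymbol\Sigma_2)$. With a fixed number of pairs smaller than $C$, the same selection rule fails this guarantee.*

By a union bound, $C\le8\sigma^2\log(2p/\alpha)/\delta$, where $\sigma^2$ is the largest diagonal entry of $\boldsymbol\Sigma_1+\boldsymbol\Sigma_2$. Strong correlation can make $C$ much smaller, and the procedure obtains this saving automatically.

## 5. NON-GAUSSIAN DATA

The scores in (2.1) have distribution $F$ because the data are normal. For other distributions, we use sums over batches.

Let the $\mathbf x_l$ be i.i.d. with mean $\boldsymbol\mu$ and covariance matrix $\boldsymbol\Sigma$, and keep $F$ and $C$ as in (1.2). For an even integer $b$, put
$$\varepsilon_b=\sup\Big|P\Big(\Big\|\sum_{l=1}^ns_l(\mathbf x_l-\boldsymbol\mu)\Big\|^2\le nd^2x\Big)-F(x)\Big|,$$
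where the supremum is over $n\ge b$, $x\ge0$ and signs $s_l=\pm1$.

Take $mb$ pilot observations, with $m\ge m_0$. Replace the residuals by
$$\mathbf y_l=b^{-1/2}\sum_{i=1}^b(-1)^i\mathbf x_{(l-1)b+i},\qquad l=1,\ldots,m,$$
and let $T$ be the resulting block quantile. Let $\hat{\boldsymbol\mu}$ be the mean of $N=\max\{b,\lceil T\rceil\}$ *new* observations.

**Theorem 5.1.** *The coverage is at least $1-\alpha-2\varepsilon_b$. Along any sequence of problems with $m\to\infty$, $\varepsilon_b\to0$ and $mb=o(C)$, we have $(mb+N)/C\to1$ in probability.*

**Remark 5.1.** For the maximum norm, suppose that the centered coordinates are uniformly subexponential and have variances bounded away from zero. Then $\varepsilon_b\to0$ whenever $\log^7(pb)=o(b)$, by Proposition 2.1 of Chernozhukov et al. (2017).

## APPENDIX

We rescale the data so that $d=1$. We use the following published results. In the first three, $K$ is a symmetric convex body and $\gamma$ is a nondegenerate centered Gaussian measure.

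**(F1)** (Anderson, 1955.) We have $\gamma(K+\mathbf a)\le\gamma(K)$ for every $\mathbf a$. Also, $\gamma(K)$ does not increase when the covariance matrix increases in the positive semidefinite order.

**(F2)** (Latała and Oleszkiewicz, 1999.) If $\gamma(K)=G(y)$, then $\gamma(tK)\ge G(t^2y)$ for $t\ge1$, and $\gamma(tK)\le G(t^2y)$ for $0\le t\le1$.

**(F3)** (Ehrhard, 1983.) The function $t\mapsto\Phi^{-1}(\gamma(tK))$ is concave on $(0,\infty)$.

**(F4)** (Brascamp and Lieb, 1976; Ledoux, 2001.) Let $X$ have density $e^{-V}$, where $V(\mathbf x)-a|\mathbf x|^2/2$ is convex, possibly infinite, and $a>0$. Then $\mathrm{Cov}(X)\le\mathbf I/a$. In dimension one, $P(|X-EX|>t)\le2e^{-at^2/2}$.

**(F5)** (Tsybakov, 2009, Chapter 2.) If $\mathcal K$ is the Kullback–Leibler divergence $KL(P,P')$, then every event $A$ satisfies
$$|P(A)-P'(A)|\le\sqrt{\mathcal K/2},\qquad P(A^c)+P'(A)\ge e^{-\mathcal K}/2.$$
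The data processing inequality also gives $P(A)\log(1/P'(A))\le\mathcal K+\log2$.

In polar coordinates, a score has the representation $\chi^2_p\|\boldsymbol\Sigma^{1/2}\boldsymbol\Theta\|^2$, with $\boldsymbol\Theta$ independent and uniform on the unit sphere. Hence $F$ is smooth and $F'>0$ on $(0,\infty)$. Put
$$Q=F^{-1}\circ\Phi,\qquad Q_1=G^{-1}\circ\Phi,\qquad I=[z_\alpha-1,z_\alpha+1].$$
Then $Q(z_\alpha)=C$, and the scores can be written as $Q(Z_l)$ with $Z_l$ i.i.d. standard normal. By (F3), $\sqrt Q$ is convex, and hence so is $Q$. By (F2),
$$1\le Q(z')/Q(z)\le Q_1(z')/Q_1(z)\qquad(z\le z'). \tag{A.1}$$
The function $Q_1$ is smooth and positive, and $Q_1(z)\le c(1+z^2)$. Therefore
$$0\le Q'\le cQ\le c'C\ \text{ on }I,\qquad Q(z_\alpha+t)\le C(1+c|t|+ct^2)\ \text{ for all }t. \tag{A.2}$$

**Lemma A.1.** *There is $c_0>0$ for which the following holds. For $u>0$, put*
$$\omega(u)=u^{-1/2}\int_Ie^{-c_0u(z-z_\alpha)^2}Q''(z)\,dz.$$
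*The block quantile $T$ of $m\ge m_0$ scores satisfies*

- *(a) $E(T)\le C(1+c/\sqrt m)$;*
- *(b) $E(T)\le C+cC/m+c\,\omega(m)$;*
- *(c) $E\{(C+T)\mathbf 1(|T-C|>C/4)\}\le cCe^{-c'm}$;*
- *(d) $P(T\le xC)\le cx$ for all $x>0$, when $m=m_0$.*

*Proof.* Write $j=j(m)$ and $T=Q(Z_{(j)})$. The density of $Z_{(j)}$ is proportional to $\Phi^{j-1}(1-\Phi)^{m-j}\phi$.

The function $(-\log\Phi)''$ is positive and tends to 1 at $-\infty$. Thus the sum of its values at $z$ and $-z$ is bounded away from zero. It follows that minus the log-density has second derivative at least $1+c\min\{j-1,m-j\}\ge c'm$, so (F4) applies.

Since $E\Phi(Z_{(j)})=j/(m+1)$, Taylor's formula and the variance bound give $|\Phi(EZ_{(j)})-\Phi(z_\alpha)|\le c/m$. Hence $\xi=Z_{(j)}-z_\alpha$ satisfies
$$|E\xi|\le c/m,\qquad P(|\xi|>t)\le ce^{-c_0mt^2}, \tag{A.3}$$
where bounded values of $m$ are absorbed in the constants.

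Part (a) follows from (A.2) and (A.3). So does (c), because $|T-C|>C/4$ forces $|\xi|>c$ by (A.1).

For (b), write $T=C+Q'(z_\alpha)\xi+\rho$. The linear term has mean at most $cC/m$. On $\{|\xi|>1\}$ we have $\rho\le cC\xi^2$, which contributes at most $cC/m$. On $\{|\xi|\le1\}$,
$$\rho\le\int_I(|\xi|-|z-z_\alpha|)_+Q''(z)\,dz.$$
By (A.3), $E(|\xi|-t)_+\le cm^{-1/2}e^{-c_0mt^2}$ for $t\ge0$. This proves (b).

For (d), (F2) gives $F(xC)\le c\sqrt x$. If $T\le xC$, at least two scores are at most $xC$. Thus $P(T\le xC)\le m_0^2F(xC)^2\le cx$. $\square$

**Proof of Theorem 2.1.** The vector $\bar{\mathbf x}_n$ is independent of $\mathbf y_1,\ldots,\mathbf y_{n-1}$, and these residuals determine the event $\{N=n\}$. Hence
$$P(\|\bar{\mathbf x}_N-\boldsymbol\mu\|\le1)=\sum_nP(N=n)F(n)\ge EF(T)=\frac{j(m)}{m+1}\ge1-\alpha. \tag{A.4}$$
Here we used that $F(T)$ is a uniform order statistic. The bound on $E(T)$ is Lemma A.1(a).

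Finally, $T>xC$ exactly when more than $m-j(m)$ scores exceed $xC$. By (F2), $F(xC)\ge G(xz_{\alpha/2}^2)$ for $x\ge1$, with equality for $p=1$. This gives (2.2). $\square$

The shape of the region enters through the next lemma.

**Lemma A.2.** *In each of the cases (a)–(c) of Theorem 2.2, $Q''\le c\kappa C$ on $I$.*

*Proof. Case (a).* A score is distributed as $R=\sum_i\lambda_iZ_i^2$ with $\lambda_i>0$. The claim is invariant under scaling, so assume $\sum_i\lambda_i^2=1$. Let $f=F'$. Fourier inversion gives, for $x>0$,
$$f(x)=\frac1{2\pi\mathrm i}\int e^{-\zeta x}\prod_i(1-2\lambda_i\zeta)^{-1/2}\,d\zeta,$$
as a principal value along the imaginary axis. The product is analytic and tends to zero at infinity in the sectors $\pi/3\le|\arg\zeta|\le\pi/2$. By Jordan's lemma, we may move the contour to the rays $\zeta=te^{\pm\mathrm i\pi/3}$, $t\ge0$.

Put $u_i=2\lambda_it$. On these rays, the integrand has modulus $e^{-tx/2}\prod_i(1-u_i+u_i^2)^{-1/4}$. Markov's inequality gives
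$$F(x)\le e^{tx/8}Ee^{-tR/8}=e^{tx/8}\prod_i(1+u_i/8)^{-1/2}.$$
The modulus is therefore at most $F(x)^{-4}\prod_iW(u_i)^{-1/4}$, where
$$W(u)=(1+u/8)^8(1-u+u^2).$$

This polynomial has degree 10 and equals $1+7u^2/16+O(u^3)$ near zero. It increases for $u>0$, because $W'(u)=(1+u/8)^7(7u/8+5u^2/4)$. Hence $W(u)\ge(1+cu^2)^5$ for $u\ge0$, and so $\prod_iW(u_i)\ge(1+4ct^2)^5$. Differentiating under the integral, we obtain
$$|f'(x)|\le F(x)^{-4}\int_0^\infty t(1+4ct^2)^{-5/4}dt\le c'F(x)^{-4}.$$
Thus $|f'(Q(z))|\le c$ on $I$.

Since $\mathrm{Var}(R)=2$, convexity and Chebyshev's inequality give $Q'(z)\le Q(z+1)-Q(z)\le c$ on $I$. Differentiating $f(Q)Q'=\phi$ now yields
$$Q''=-zQ'-f'(Q)(Q')^3/\phi\le c\quad\text{on }I.$$
Finally, $1\le\sum_i\lambda_i=E(R)\le cC$ by (A.2). This proves case (a).

*Reduction for the other cases.* Let $h(s)=e^sF'(e^s)$ be the density of $\log R$, and put $g=\log Q$. Then $g'=\phi/h(g)$, so (A.2) gives $h(g)\ge c$ on $I$. Also,
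$$Q''=Q\{(g')^2-zg'-(g')^2h'(g)/h(g)\}.$$
It therefore suffices to show that
$$-h'(s)/h(s)\le c'\kappa\quad\text{whenever }h(s)\ge c. \tag{A.5}$$

*Case (b).* Fix $s$, and let $\gamma_\nu$ denote standard Gaussian measure in dimension $\nu$. The polytope $K=\{\mathbf x:\|\boldsymbol\Sigma^{1/2}\mathbf x\|^2\le e^s\}$ has at most $2M$ facets. Write the $i$-th facet as $\beta_i\mathbf u_i+K_i$, where $\mathbf u_i$ is its outer unit normal, $\beta_i>0$, and $K_i\subset\mathbf u_i^\perp$ is convex. Then
$$\frac d{dt}\gamma_p(tK)=\sum_iA_i(t),\qquad A_i(t)=\beta_i\phi(t\beta_i)\gamma_{p-1}(tK_i).$$

Let $X$ be standard normal on $\mathbf u_i^\perp$ conditioned to lie in $K_i$, and let $\mathbf a=EX$. By (F4), $E|X|^2\le p-1+|\mathbf a|^2$. By Jensen's inequality,
$$e^{|\mathbf a|^2}\le Ee^{\mathbf a^TX}\le e^{|\mathbf a|^2/2}/\gamma_{p-1}(K_i).$$
Thus $|\mathbf a|^2\le-2\log\gamma_{p-1}(K_i)$. At $t=1$ we obtain
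$$\frac{A_i'}{A_i}=-\beta_i^2+p-1-E|X|^2\ge-\beta_i^2+2\log\gamma_{p-1}(K_i)=2\log\frac{\sqrt{2\pi}A_i}{\beta_i}\ge4\log A_i.$$
The last step uses $\beta_iA_i\le\beta_i^2\phi(\beta_i)\le1$.

Put $A=\sum_iA_i$. Convexity of $x\log x$ gives $A'\ge-4A\log(2M/A)$ at $t=1$. Since $\gamma_p(tK)=F(t^2e^s)$, we have $A=2h(s)$ and $A+A'=4h'(s)$ there. Hence
$$-h'(s)/h(s)\le2\log(M/h(s)),$$
which proves (A.5).

*Case (c).* By the polar representation, $h(s)=Ew(s-U)$, where $w$ is the density of $\log\chi^2_p$ and $U=\log\|\boldsymbol\Sigma^{1/2}\boldsymbol\Theta\|^2$. The maximum $w_*$ of $w$ is attained at $\log p$, and $w_*\asymp\sqrt p$ by Stirling's formula. At the point $\log p+v$,
$$\ell:=\log(w_*/w)=\tfrac p2(e^v-1-v),\qquad-w'/w=\tfrac p2(e^v-1)=\ell+\tfrac{pv}2\le\ell+\sqrt{p\ell}.$$
The inequality holds because $e^v-1-v\ge v^2/2$ for $v\ge0$.

Put $\ell_*=\log(w_*/h(s))$, and evaluate $w$ and $\ell$ at $s-U$. Concavity of $x\log(w_*/x)$ gives $E(w\ell)\le h(s)\ell_*$. The Cauchy–Schwarz inequality then gives $E(w\sqrt\ell)\le h(s)\sqrt{\ell_*}$. Thus
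$$-h'(s)/h(s)\le\ell_*+\sqrt{p\ell_*}.$$
If $h(s)\ge c$, then $\ell_*\le c'\log(2p)$, and (A.5) follows. $\square$

**Proof of Theorem 2.2.** The event $\{N=n\}$ is again determined by $\mathbf y_1,\ldots,\mathbf y_{n-1}$. Given the scores of the first two stages, the $m_3$ new scores are i.i.d. with distribution function $F$. Hence $EF(T_3)\ge1-\alpha$, and (i) follows as in (A.4).

For (ii), Lemma A.1(d) gives
$$Ee^{-c'\sqrt{T_1}}=\int_0^\infty c'e^{-c'u}P(T_1\le u^2)\,du\le c/C.$$
Let $B=\{|T_2-C|>C/4\}$. Applying Lemma A.1(c) conditionally on $T_1$, we get
$$E\{(C+T_2)\mathbf 1_B\}\le c. \tag{A.6}$$
On $B^c$ we have $m_3\ge3C/8$, and $\omega$ is decreasing. Apply Lemma A.1(b) on $B^c$ and Lemma A.1(a) on $B$. This yields
$$E(T_3)\le C+c+c\,\omega(3C/8).$$

Next, since $1/8+5/8=3/4$, definition (2.3) implies
$$N-T_3\le c+(\sqrt{T_1}-C/8)_++(T_2/2-5C/8)_++(3C/4-T_3)_+.$$
We bound the means of the three positive parts.

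- The first is at most $2T_1/C$, which has bounded mean by Lemma A.1(a).
- The second is at most $T_2\mathbf 1_B$, which has bounded mean by (A.6).
- The third has mean at most $CP(B)+cCe^{-c'C}\le c$, by Lemma A.1(c) and (A.6).

Therefore
$$E(N)\le C+c+c\,\omega(3C/8). \tag{A.7}$$
Since $\int_IQ''\le cC$ by (A.2), we have $\omega(u)\le cC/\sqrt u$. Lemma A.2 gives $\omega(u)\le c\kappa C/u$. These two bounds prove (ii).

For (iii), the constants in Lemma A.1 and (A.7) can be chosen uniformly for $\alpha\in[\alpha_1,\alpha_2]$. In this paragraph, constants depend on $\alpha_1$ and $\alpha_2$. By (A.1), $Q(z_\alpha)\asymp\bar C:=Q(z_{\alpha_1})$ on that interval. Substitute $z_\alpha$ for $\alpha$ and apply Fubini's theorem. We find that the integral of the last term of (A.7) is at most
$$\frac c{\bar C}\int_{z_{\alpha_2}-1}^{z_{\alpha_1}+1}Q''(z)\,dz\le\frac{c\,Q'(z_{\alpha_1}+1)}{\bar C}\le c'.\qquad\square$$

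For the lower bounds, define
$$\psi(x)=x-C-\{F(x)-(1-\alpha)\}/F'(C). \tag{A.8}$$

**Lemma A.3.** *Fix $\varepsilon>0$ and finitely many covariance matrices. There is a single prior for $\boldsymbol\mu$ such that, for every exact procedure and each of these matrices,*
$$\bar E\psi(N+\varepsilon)\le r(\boldsymbol\Sigma)+\varepsilon.$$
*Here the bar denotes averaging over the prior.*

*Proof.* Take the prior $N_p(\mathbf 0,\tau^2\mathbf I)$, with $\tau^{-2}\mathbf I\le\varepsilon\boldsymbol\Sigma^{-1}$ for each matrix. Given the stopped data, $\boldsymbol\mu$ is normal with covariance matrix
$$(N\boldsymbol\Sigma^{-1}+\tau^{-2}\mathbf I)^{-1}\ge\boldsymbol\Sigma/(N+\varepsilon).$$
By (F1), any unit ball has posterior probability at most $F(N+\varepsilon)$. Thus $\bar EF(N+\varepsilon)\ge1-\alpha$. Substituting in (A.8) proves the lemma. $\square$

We shall also reduce the dimension. Suppose that a subspace $V$ is the range of a projection $\Pi$ of operator norm one. Given observations in $V$, add independent centered normal noise that is nondegenerate on $\ker\Pi$. Run the procedure in $R^p$, and apply $\Pi$ to its estimate.

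This gives an exact procedure in $V$ with the same number of stages. As the added noise tends to zero, $C$ tends to its value in $V$. Hence lower bounds that use finitely many covariance matrices transfer from $V$ to $R^p$ with arbitrarily small loss.

Every line admits such a projection, by the Hahn–Banach theorem. For the maximum and cylinder norms, so does the span of the first $q+1$ coordinates.

**Proof of Theorem 3.1.** *Step 1: a sharply bending coverage function.* Put $L(q)=\log q$ for the maximum norm and $L(q)=\sqrt{q\log q}$ for the cylinder norm. Suppose first that $\min\{\kappa,\sqrt n\}$ exceeds a large constant. Let $q\le p-1$ be the largest integer with $L(q)\le\sqrt n$. Then $q$ is large and $L:=L(q)\ge c\min\{\kappa,\sqrt n\}$.

We work in dimension $q+1$ with covariance matrices $\mathrm{diag}(v,v'\mathbf I_q)$. Then
$$F(x)=G(x/v)H(x),\qquad H(x)=G_\nu(x/v')^a,$$
where $(\nu,a)=(1,q)$ for the maximum norm and $(\nu,a)=(q,1)$ for the cylinder norm.

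The function $\Lambda(s)=\log H(e^s)$ is concave, because $\log\chi^2_\nu$ has a log-concave density. With $y=e^s/v'$ and $\eta(y)=yG_\nu'(y)/G_\nu(y)$, differentiation gives
$$\Lambda'=a\eta(y),\qquad-\Lambda''=\Lambda'\{(y-\nu)/2+\eta(y)\}.$$
In particular, $\Lambda'$ decreases from $q/2$ to 0. We claim that
$$\Lambda'\in[1/8,1/4]\quad\Longrightarrow\quad c_1L\le-\Lambda''\le c_2L\ \text{ and }\ H\ge1-\alpha/2. \tag{A.9}$$

For the maximum norm, the premise gives $y^{1/2}e^{-y/2}\asymp1/q$, so $y\sim2\log q$. Moreover, $1-H\le q(1-G(y))\le2qG'(y)\le c/y$.

For the cylinder norm, $\eta(q)\asymp\sqrt q$, so the premise forces $y>q$ and $G_q(y)\ge1/2$. Then $yG_q'(y)\asymp1$. By Stirling's formula,
$$(y-q)/2-(q/2)\log(y/q)=\tfrac12\log q+O(1).$$
Thus $y-q\sim\sqrt{2q\log q}$, and $H\to1$ by Chebyshev's inequality. This proves (A.9) for large $q$ in both cases.

*Step 2: two covariance matrices.* Put $n_0=0.6n$ and $s_0=\log n_0$. Choose $v'$ so that $\Lambda'(s_0)=1/4$. Let
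$$s_1=s_0+(8c_2\sqrt n)^{-1},\qquad n_1=e^{s_1}\le0.9n.$$
Since $L\le\sqrt n$, (A.9) shows that $\Lambda'\in[1/8,1/4]$ throughout $[s_0,s_1]$.

Define $v_i$ by $G(n_i/v_i)H(n_i)=1-\alpha$, and put $\boldsymbol\Sigma^{(i)}=\mathrm{diag}(v_i,v'\mathbf I_q)$ for $i=0,1$. Then $C(\boldsymbol\Sigma^{(i)})=n_i$. By (A.9), the ratios $n_i/v_i$ lie in a compact subset of $(0,\infty)$ depending only on $\alpha$. Also, $|\Lambda(s_1)-\Lambda(s_0)|\le c/\sqrt n$. Hence
$$|\log(v_1/v_0)|\le c/\sqrt n. \tag{A.10}$$

*Step 3: the loss from confusing them.* Let $F_i$ and $\psi_i$ correspond to $\boldsymbol\Sigma^{(i)}$, and put $e_i=\Lambda'(s_i)$. Write $F_i=J_i\exp(-D_i)$, where
$$J_i(x)=G(x/v_i)H(n_i)(x/n_i)^{e_i},\qquad D_i(x)=\Lambda(s_i)+e_i(\log x-s_i)-\Lambda(\log x)\ge0.$$
The functions $J_i$ and $F_i$ have the same value and derivative at $n_i$, and $F_i'(n_i)\asymp1/n$.

Put $y=x/v_i$. Using $yG''(y)=-(1+y)G'(y)/2$ and $0\le e_i\le1/4$, we get
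$$\frac{x^2J_i''(x)}{J_i(x)}=\frac{yG'(y)}{G(y)}\Big(2e_i-\frac{1+y}2\Big)-e_i(1-e_i)\le-\frac{y^2G'(y)}{2G(y)}. \tag{A.11}$$
Define $\tilde\psi_i$ by (A.8) with $J_i$ in place of $F_i$. By (A.11), $\tilde\psi_i$ is convex and has minimum zero at $n_i$, and $\tilde\psi_i''\ge c/n$ on $[n/4,2n]$. Furthermore,
$$\psi_i=\tilde\psi_i+J_i\{1-\exp(-D_i)\}/F_i'(n_i)\ge0.$$

Let $\bar n=\sqrt{n_0n_1}$. Suppose that $x>\bar n$ if $i=0$, and $x\le\bar n$ if $i=1$. By concavity of $\Lambda$ and (A.9), $D_i(x)\ge D_i(\bar n)\ge cL/n$. If $x\ge n/4$, then $J_i(x)\ge c$, and so $\psi_i(x)\ge cL$. If $x<n/4$, then $\tilde\psi_i(x)\ge cn\ge cL$. Therefore
$$\psi_0(x)\ge cL\,\mathbf 1(x>\bar n),\qquad\psi_1(x)\ge cL\,\mathbf 1(x\le\bar n). \tag{A.12}$$

*Step 4: they cannot be distinguished.* Use the prior of Lemma A.3. The event $A=\{N+\varepsilon\le\bar n\}$ depends on at most $n$ observations and on the randomization. By (A.10), the divergence between the two laws of these observations is at most $c$ for every $\boldsymbol\mu$. By convexity, the same holds after averaging over the prior.

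By (F5), $\bar P_0(A^c)+\bar P_1(A)\ge c'$. Lemma A.3 and (A.12) now give
$$r(\boldsymbol\Sigma^{(0)})+r(\boldsymbol\Sigma^{(1)})+2\varepsilon\ge cL.$$
Letting $\varepsilon\to0$ proves the claim.

It remains to prove a constant lower bound for any norm, which covers bounded $\min\{\kappa,\sqrt n\}$. Work on a line, with $H\equiv1$, $e_i=0$ and $s_1=s_0+n^{-1/2}$. Then (A.10) holds. Also, $\psi_i=\tilde\psi_i$ satisfies (A.12) with $L=1$, because $|\bar n-n_i|\asymp\sqrt n$. Step 4 applies unchanged. $\square$

**Proof of Theorem 3.2.** Let $\ell=2+\sup_{C(\boldsymbol\Sigma)\le n}r(\boldsymbol\Sigma)$, which we may assume finite. Since $C$ can be arbitrarily small, $\ell\ge2$.

We reduce to a line and index the variance by the corresponding value $u$ of $C$. By (A.11) with $e_i=0$ and scaling,
$$\psi_u(x)\ge c\min\{(x-u)^2/u,\ |x-u|\}. \tag{A.13}$$
Only three values of $u$, all at most $2n/3$, will be used. By Lemma A.3, we may arrange that $N'=N+\varepsilon$ satisfies $\bar E_u\psi_u(N')\le\ell$ at all three. Let $S$ be the total sample size after the second stage.

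Put $u_0=n/3$ and $u_1=u_0+b\sqrt{u_0\ell}$, where $b$ is a large constant. If $u_1>2u_0$, then $\ell>u_0/b^2$ and the result follows. Otherwise, let $\bar u=(u_0+u_1)/2$. For large $b$, (A.13) and Markov's inequality give
$$\bar P_{u_0}(N'>\bar u)\le1/8,\qquad\bar P_{u_1}(N'\le\bar u)\le1/8.$$

Let $t=au_0/\ell$, where $a\le1$ is a small constant. Because there are only three stages, the event $A=\{S\le t,\ N'\le\bar u\}$ depends on at most $t$ observations. The divergence between their laws at $u_0$ and $u_1$ is at most $tb^2\ell/u_0=ab^2$. For small $a$, (F5) gives
$$\bar P_{u_0}(A)\le\bar P_{u_1}(A)+1/8\le1/4.$$
Thus $\bar P_{u_0}(S>t)\ge5/8$.

Now put $u_2=t/2$. The event $\{S>t\}$ depends on the first $m$ observations. The divergence of their law at $u_0$ from their law at $u_2$ is at most $mu_0/(2u_2)=m\ell/a$. The last inequality of (F5) gives
$$\bar P_{u_2}(S>t)\ge e^{-c'm\ell}.$$
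On this event, $N'>2u_2$. By (A.13),
$$\ell\ge cu_2e^{-c'm\ell}.$$
Hence $\ell^2e^{c'm\ell}\ge cn$, which gives $m\ell\ge c\log n$ for large $n$. $\square$

**Proof of Theorem 4.1.** Here constants may depend on $k$. The event $\{N_i=n_i\text{ for all }i\}$ depends only on residuals $\mathbf y_{il}$ with $l<n_i$. It is therefore independent of the means $\bar{\mathbf x}_{in_i}$. Also,
$$\sum_ib_i^2\boldsymbol\Sigma_i/N_i\le\boldsymbol\Sigma_{\hat{\mathbf w}}/T.$$
By (F1), the coverage is at least $EF_{\hat{\mathbf w}}(T)$, where $F_{\mathbf w}$ corresponds to $\boldsymbol\Sigma_{\mathbf w}$. Given $m$ and $\hat{\mathbf w}$, the last $m$ scores are i.i.d. from $F_{\hat{\mathbf w}}$. Hence this expectation is at least $1-\alpha$.

For efficiency, (F1) gives
$$C(\mathbf w')\le C(\mathbf w)\max_i(w_i/w_i'). \tag{A.14}$$
In particular, the value of $C(\mathbf w)$ at equal weights lies in $[C_*,kC_*]$.

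Condition on $m$. The grid in step 2 has at most $m^k$ points, and each satisfies $C(\mathbf w')\le mC_*$. For any $\mathbf w$, rounding the numbers $(m-k)w_i$ upward and distributing the remainder gives a grid point with $w_i'\ge(1-k/m)w_i$. By (A.14), the minimum of $C$ over the grid is at most $(1+2k/m)C_*$.

For each grid point, define $\xi_{\mathbf w}$ from the first block as in (A.3). Put $\xi_*=\max_{\mathbf w}|\xi_{\mathbf w}|$. A union bound gives
$$E\xi_*\le c\sqrt{(\log m)/m},\qquad P(\xi_*>1)\le cm^ke^{-c_0m}.$$
When $\xi_*\le1$, (A.1) shows that every block quantile is within a factor $e^{c\xi_*}$ of its $C(\mathbf w)$. Then $C(\hat{\mathbf w})\le e^{2c\xi_*}(1+2k/m)C_*$. When $\xi_*>1$, we use $C(\hat{\mathbf w})\le mC_*$. Applying Lemma A.1(a) to the last block, we obtain
$$E(T\mid m)\le C_*\{1+c\sqrt{(\log m)/m}\}.$$

By Lemma A.1(a) and (d), $E(T_1)\le cC_*$ and $E(T_1^{-2/3})\le cC_*^{-2/3}$. Jensen's inequality and the Cauchy–Schwarz inequality give
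$$E(m)\le c(1+C_*^{2/3}),\qquad E\sqrt{(\log m)/m}\le cC_*^{-1/3}\sqrt{\log(2+C_*)}.$$
Since $\sum_iN_i\le T+cm$, the result follows. $\square$

**Proof of Corollary 4.1.** Both inclusions hold when the estimation error has maximum norm less than $d$. This event has probability at least $1-\alpha$ by Theorem 2.2(i), since the norm equals $d$ with probability zero. The sample size bound is case (b) of Theorem 2.2(ii).

If $\boldsymbol\mu_1=\boldsymbol\mu_2$ and a fixed number $n<C$ of pairs is used, then $P(\hat{\mathbf D}\subseteq\mathbf D)=F(n)<1-\alpha$. $\square$

**Proof of Theorem 5.1.** The alternating signs cancel the mean. Hence the batch scores are i.i.d., with a distribution function $F_b$ satisfying $|F_b-F|\le\varepsilon_b$. The quantile transformation gives $EF_b(T)\ge j(m)/(m+1)$, even when $F_b$ has atoms. Conditioning on the pilot sample, we find that the coverage is at least
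$$EF(N)-\varepsilon_b\ge EF_b(T)-2\varepsilon_b\ge1-\alpha-2\varepsilon_b.$$

Fix $t\in(0,1)$. By (F2),
$$F_b((1+t)C)\ge G((1+t)z_{\alpha/2}^2)-\varepsilon_b,\qquad F_b((1-t)C)\le G((1-t)z_{\alpha/2}^2)+\varepsilon_b.$$
These bounds are eventually separated from $1-\alpha$, on opposite sides. Chebyshev's inequality for the corresponding binomial counts gives $P(|T/C-1|>t)\to0$. Since $mb=o(C)$, the conclusion follows. $\square$

## REFERENCES

- Anderson, T. W. (1955). The Integral of a Symmetric Unimodal Function over a Symmetric Convex Set and Some Probability Inequalities, *Proceedings of the American Mathematical Society* 6: 170-176.
- Aoshima, M. and Takada, Y. (2004). Asymptotic Second-Order Efficiency for Multivariate Two-Stage Estimation of a Linear Function of Normal Mean Vectors, *Sequential Analysis* 23: 333-353.
- Aoshima, M. and Yata, K. (2011). Two-Stage Procedures for High-Dimensional Data, *Sequential Analysis* 30: 356-399.
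- Arlot, S., Blanchard, G., and Roquain, E. (2010). Some Nonasymptotic Results on Resampling in High Dimension, I: Confidence Regions, *Annals of Statistics* 38: 51-82.
- Brascamp, H. J. and Lieb, E. H. (1976). On Extensions of the Brunn-Minkowski and Prékopa-Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation, *Journal of Functional Analysis* 22: 366-389.
- Chang, Y.-T. and Steland, A. (2019). High-Confident Nonparametric Fixed-Width Uncertainty Intervals and Applications to Projected High-Dimensional Data and Common Mean Estimation, arXiv:1910.02829.
- Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central Limit Theorems and Bootstrap in High Dimensions, *Annals of Probability* 45: 2309-2352.
- Chow, Y. S. and Robbins, H. (1965). On the Asymptotic Theory of Fixed-Width Sequential Confidence Intervals for the Mean, *Annals of Mathematical Statistics* 36: 457-462.
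- Ehrhard, A. (1983). Symétrisation dans l'Espace de Gauss, *Mathematica Scandinavica* 53: 281-301.
- Hall, P. (1981). Asymptotic Theory of Triple Sampling for Sequential Estimation of a Mean, *Annals of Statistics* 9: 1229-1238.
- Healy, W. C. (1956). Two-Sample Procedures in Simultaneous Estimation, *Annals of Mathematical Statistics* 27: 687-702.
- Latała, R. and Oleszkiewicz, K. (1999). Gaussian Measures of Dilatations of Convex Symmetric Sets, *Annals of Probability* 27: 1922-1938.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*, Providence: American Mathematical Society.
- Mukhopadhyay, N. and Duggan, W. T. (1997). Can a Two-Stage Procedure Enjoy Second-Order Properties?, *Sankhyā, Series A* 59: 435-448.
- Nazarov, F. (2003). On the Maximal Perimeter of a Convex Set in $R^n$ with Respect to a Gaussian Measure, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pp. 169-187, Berlin: Springer.
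- Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-Efficient Nonasymptotic Confidence Sets for Unbounded Means, arXiv:2610.42058.
- Robbins, H. (1959). Sequential Estimation of the Mean of a Normal Population, in *Probability and Statistics: The Harald Cramér Volume*, pp. 235-245, Stockholm: Almqvist & Wiksell.
- Simons, G. (1968). On the Cost of Not Knowing the Variance When Making a Fixed-Width Confidence Interval for the Mean, *Annals of Mathematical Statistics* 39: 1946-1952.
- Srivastava, M. S. (1967). On Fixed-Width Confidence Bounds for Regression Parameters and Mean Vector, *Journal of the Royal Statistical Society, Series B* 29: 132-140.
- Stein, C. (1945). A Two-Sample Test for a Linear Hypothesis Whose Power Is Independent of the Variance, *Annals of Mathematical Statistics* 16: 243-258.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, New York: Springer.
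- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*, New York: Springer.
- Wilks, S. S. (1941). Determination of Sample Sizes for Setting Tolerance Limits, *Annals of Mathematical Statistics* 12: 91-96.
- Wolfowitz, J. (1950). Minimax Estimates of the Mean of a Normal Distribution with Known Variance, *Annals of Mathematical Statistics* 21: 218-230.
- Yata, K. (2010). Effective Two-Stage Estimation for a Linear Function of High-Dimensional Gaussian Means, *Sequential Analysis* 29: 463-482.
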